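# Path Independence and Unanimity Force Reserves in Rank-Based Rationing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far path-independent rationing extends beyond reserve systems. A rule hands out $q$ vaccines using only the priority orderings and thresholds of $k$ categories over the participants, who come from an infinite pool. The rule is given no reserves and need not respect priorities. It is *unanimous* if nobody is served while a patient above her in every category goes without. Call a market *open* if everyone is a beneficiary of every category.

On open markets, we prove that every path-independent, unanimous rule that uses all vaccines is a reserve system: its outcomes respect priorities under one fixed division of the vaccines among the categories. For $q=1$ this is a version of Arrow's theorem. If the rule also ignores thresholds far down the orderings, as Evren's mechanism does, then in every market each category with an unserved beneficiary receives at least its share.

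We also bound what lotteries and weaker comparative statics can add. Suppose that when patients leave an open market, every remaining group keeps at least a fraction $\theta$ of its expected vaccines, less $s$. On open markets, a unanimous rule that uses all vaccines then gives at most $(1-\theta)q+(1+\lceil\log_2k\rceil)s$ of them, in expectation, to patients who are in no category's top $q$. For $k\ge3$ and $s\le\theta q$, an explicit rule attains $(1-\theta)q+s$, so the bound is exact when $s=0$.

## 1 Introduction

A planner who rations vaccines usually has several ethical criteria, and each ranks the patients differently. A reserve system divides the supply among the criteria and lets each one govern its own part (Pathak, Sönmez, Ünver, and Yenmez, 2024).

Evren (2023) develops a general model of such systems, with independent priority orderings and two thresholds in each category. His Iterative Max-in-Max Assignment Mechanism (IMMAM) respects priorities and is *path independent* on this universal domain. Path independence ensures that no patient loses her vaccine when another leaves. It also gives stable outcomes across institutions and allows the outcome to be computed in batches. Evren notes that the batching technique applies to every path-independent rule with bounded output.

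Reserve systems have a visible limitation. If there are $q$ vaccines, a patient who is ranked $q+1$ in every category is never served. A patient who is first in one category and last in all others may be. We call a patient who is in no category's top $q$ a *compromise patient*.

It is natural to seek a rule that keeps the properties of IMMAM but sometimes serves compromise patients, or that adjusts the reserves to the orderings. We show that neither is possible in markets where thresholds play no role. We remove the reserves from Evren's model and replace respect for priorities by unanimity, which applies only when all categories agree. Path independence then brings back both the reserves and the respect for priorities.

Two assumptions are used throughout. The rule sees only the participants' identities, their orderings, and the thresholds, as IMMAM does. The pool of potential patients is infinite. Sections 2 and 3 give the model and the axioms.

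In Section 4, we prove that a path-independent, unanimous rule with bounded output serves patients by cutoffs in every open market. It cannot give even one vaccine to a compromise patient there, however large $q$ is. The conclusion extends to all markets if the rule ignores distant thresholds.

In Section 5, we show that if such a rule uses all vaccines in open markets, it has a unique reserve profile that is the same in all of them. If it also ignores distant thresholds, then in any market a category can fall short of its reserve only when all of its beneficiaries are served.

In Section 6, we turn the impossibility into a lower bound for open markets. If a deterministic, unanimous rule uses all vaccines and ever serves $m$ compromise patients, then in some market at least $m/(1+\lceil\log_2k\rceil)$ patients lose their vaccines because others leave. For lotteries and $k\ge3$, we find the exact trade-off between the share of compromise patients and the fraction of her chance that each patient is sure to keep.

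Section 7 reviews the literature, and Section 8 concludes. The proofs are in Appendix A.

## 2 The Threshold Model without Reserves

There are $q\ge1$ **vaccines**, a set of **categories** $\mathcal C=\{1,\dots,k\}$ with $k\ge2$, and an infinite pool of potential patients.

A **market** consists of a finite set $P$ of patients and, for each category $c$, a strict **priority ordering** $\pi_c$ of $P\cup\{\beta,\eta\}$ with $\beta$ above $\eta$. We denote the market by $P$ as well. Patients above $\beta$ are **beneficiaries** of $c$, and patients above $\eta$ are **eligible** for $c$. A patient thus has one of three **statuses** in each category. From best to worst, these are beneficiary, eligible non-beneficiary, and ineligible. A market is **open** if every patient is a beneficiary of every category.

Deleting patients from a market $Z$ gives a **sub-market** $Y$, and we call $Z$ an **extension** of $Y$. A patient **dominates** another if she is above her in every category. A **top segment** of $c$ consists of the $j$ highest patients in $\pi_c$, for some $j\ge0$.

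A **rule** $C$ assigns to every market $P$ a set $C(P)\subseteq P$ of at most $q$ **served** patients. We write $T_c(P)$ for the longest top segment of $c$ in which everyone is served. Category $c$ is **oversubscribed** if one of its beneficiaries is unserved.

Reserves appear only in our conclusions. A **reserve profile** is a vector $r\in\mathbb Z_{\ge0}^{\mathcal C}$ with sum $q$, and $r(S)=\sum_{c\in S}r_c$. A **matching for $r$** assigns some patients to categories, at most $r_c$ of them to category $c$.

An assignment **respects priorities** if, whenever a patient is assigned to $c$, everyone above her in $\pi_c$ is assigned somewhere. Hence an assignment of the patients in $C(P)$ respects priorities exactly when those assigned to each $c$ lie in $T_c(P)$. A matching is **max-in-max** if, among matchings that use only eligible pairs, it has the largest size and, subject to that, the most beneficiary assignments.

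## 3 Axioms

**Definition 3.1.** A rule is **path independent** if $C(X\cup Y)=C(C(X)\cup C(Y))$ for all sub-markets $X,Y$ of any market.

**Definition 3.2.** A rule is **unanimous** if every patient who dominates a served patient is served.

Unanimity places no restriction on two patients whom the categories rank differently.

**Definition 3.3.** A rule is **capacity filling** if it serves $\min(q,|P|)$ patients in every open market $P$.

The last axiom is used only for markets that are not open.

**Definition 3.4.** A rule **ignores distant thresholds** if there is an integer $N$ with the following property. Moving thresholds does not change the served set, provided that the top $N$ patients of each category keep their statuses in that category.

We do not assume that patients or categories are treated symmetrically, or that eligibility is observed.

Fix a reserve profile and a precedence list of the categories. IMMAM goes through the eligible patient-category pairs, ordered first by precedence and then by priority. It keeps a pair if some max-in-max matching contains that pair and all pairs kept before. Categories with zero reserve are left out. The matched patients define a rule.

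**Proposition 3.5.** *For every reserve profile and precedence list, the rule defined by IMMAM satisfies all four axioms.*

*Proof.* See Appendix A.1. ∎

## 4 An Impossibility Result

We begin with the simplest attempt at compromise.

**Example 4.1.** Let $q=1$ and $k=2$, and serve the patient with the smallest sum of ranks. In the open market
$$\pi_1: a,\ p,\ d,\ b\qquad\qquad \pi_2: b,\ p,\ d,\ a$$
the compromise patient $p$ is served. In the extension
$$\pi_1: a,\ e,\ f,\ p,\ d,\ b\qquad\qquad \pi_2: b,\ p,\ d,\ a,\ e,\ f$$
patient $a$ is served. So $a$ loses her vaccine when $e$ and $f$ leave, and the rule is not path independent.

With many vaccines, one might hope to spare a few for compromise patients by some more careful procedure. No procedure does this in open markets.

**Theorem 4.2.** *Let $C$ be path independent and unanimous, and let $p$ be served in a market $P$.*

1. *There is a category $c$ such that every patient who is above $p$ in $c$, and whose status is at least that of $p$ in all categories, is served.*
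2. *If $P$ is open, or if $C$ ignores distant thresholds, then $p\in T_c(P)$ for some $c$. In particular, $p$ is not a compromise patient.*

*Proof.* See Appendix A.2. ∎

The proof merges objections to serving $p$. Suppose that one unserved patient is above $p$ in some categories and another is above $p$ in a further category. Take $q+1$ new patients whom the two sides rank in opposite orders. One of them must be unserved. We insert her above $p$ on both sides, and we place each of the others so that one of the two objectors dominates her. The outcome does not change, and there is now a single objector for both sides. Repeating this step contradicts unanimity.

The theorem does not assume capacity filling. It therefore covers every unanimous rule in this model to which Evren's batching technique applies. On open markets, all of them are cutoff rules.

## 5 Recovering the Reserves

Theorem 4.2 leaves open whether a rule can favor different categories in different markets. Capacity filling settles this.

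**Theorem 5.1.** *Let $C$ be path independent, unanimous, and capacity filling.*

1. *There is a unique reserve profile $r$ such that, in every open market, the served patients are exactly those matched by some matching for $r$ that respects priorities.*
2. *Suppose that $C$ also ignores distant thresholds. In every market, the served patients can be assigned to categories so that priorities are respected and each oversubscribed category $c$ receives at least $r_c$ patients, all of them its beneficiaries. If every category is oversubscribed, this assignment is a max-in-max matching for $r$.*

*Proof.* See Appendix A.3. ∎

When every category is oversubscribed, the four axioms thus imply fixed reserves, compliance with eligibility, respect for priorities, and the max-in-max property. For $q=1$, the profile $r$ gives the only vaccine to one category, which is a dictator on open markets. This is Arrow's theorem for strict orderings and infinitely many alternatives.

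By Proposition 3.5, every reserve profile occurs. Moreover, no rule satisfying the axioms reaches an outcome in an open market that IMMAM cannot reach.

**Corollary 5.2.** *In an open market, a set of patients is served by some path-independent, unanimous, capacity-filling rule if and only if it is served by IMMAM for some reserve profile.*

*Proof.* See Appendix A.3. ∎

The profile in the corollary may depend on the market. We do not claim that every such rule equals IMMAM, or that every selection of priority-respecting matchings is path independent.

Example 4.1 shows that path independence is needed in both theorems. Unanimity is needed because a rule could serve the first $q$ participants in a fixed list of names. The next example shows that the condition on thresholds is needed as well.

**Example 5.3.** Order the patients by the number of categories of which they are beneficiaries, largest first, and break ties by $\pi_1$. Serve the first $q$. This order is preserved in sub-markets and agrees with dominance, so the rule is path independent, unanimous, and capacity filling. With $q=1$, $k=2$, and
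$$\pi_1: a,\ p,\ \beta,\ b,\ \eta\qquad\qquad \pi_2: b,\ p,\ \beta,\ a,\ \eta,$$
it serves the compromise patient $p$.

Thresholds therefore do permit path-independent compromise. By part 1 of Theorem 4.2, however, patients who share the same statuses are still selected by cutoffs.

## 6 A Lower Bound on the Cost of Compromise

We now allow lotteries and some failure of the comparative statics. All markets in this section are open, and $L=\lceil\log_2k\rceil$.

A **lottery rule** gives each patient $p$ in a market $P$ a probability $x_P(p)$ of being served. We write $x_P(A)=\sum_{p\in A}x_P(p)$ and require $x_P(P)=\min(q,|P|)$. It is **weakly unanimous** if a patient who is dominated by at least $q$ others has probability zero. Every lottery over unanimous, capacity-filling rules has these properties.

**Definition 6.1.** Let $0<\theta\le1$ and $s\ge0$. A lottery rule is **$(\theta,s)$-monotone** if, for every market $Z$ and all $A\subseteq Y\subseteq Z$,
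$$x_Y(A)\ge\theta\,x_Z(A)-s.$$

The case $(1,0)$ says that departures hurt nobody, which is the first part of Evren's comparative statics theorem. The case $(\theta,0)$ says that every remaining patient keeps a fraction $\theta$ of her chance. For a deterministic rule, the case $(1,s)$ says that at most $s$ remaining patients lose their vaccines when any group leaves.

**Theorem 6.2.** *Under a weakly unanimous, $(\theta,s)$-monotone lottery rule, the expected number of compromise patients served in any open market is at most*
$$(1-\theta)q+(L+1)s.$$

*Proof.* See Appendix A.4. ∎

Merging objections one at a time, as in Theorem 4.2, would incur an error for each category. The proof instead merges along a binary tree and handles a whole level with one sub-market.

The following examples show how little room the bound leaves.

**Proposition 6.3.**

1. *If $k\ge3$ and $s\le\theta q$, some $(\theta,s)$-monotone lottery over unanimous, capacity-filling rules serves $(1-\theta)q+s$ compromise patients in expectation in some open market.*
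2. *If $s\le q$ is a nonnegative integer, some deterministic, unanimous, capacity-filling, $(1,s)$-monotone rule serves $s$ compromise patients in some open market.*

*Proof.* See Appendix A.5. ∎

For $k\ge3$ and $s=0$, the trade-off is exact. For instance, if a rule ever gives a tenth of the vaccines to compromise patients, it cannot promise every patient more than nine tenths of her chance when others leave. A promise of nine tenths can be kept.

The reserves also survive approximation.

**Theorem 6.4.** *For every weakly unanimous, $(1,s)$-monotone lottery rule, there is a vector $\rho\in\mathbb R_{\ge0}^{\mathcal C}$ with sum $q$ such that the following hold in every open market with at least $q$ patients.*

1. *For each $S\subseteq\mathcal C$, the patients who are in the top $q$ of some category in $S$ receive at least $\rho(S)-(L+2)s$ vaccines in expectation.*
2. *If the rule is deterministic and unanimous and $s$ is an integer, then $\rho$ is a reserve profile. Some matching for $\rho$ covers at least $q-(L+2)s$ served patients, each of whom is below at most $s$ unserved patients in her assigned category.*

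*Proof.* See Appendix A.6. ∎

For $q=1$ and $s=0$, part 1 says that each patient's probability is at least the total weight of the categories that rank her first. Both sides sum to one over the patients, so the rule is a random dictatorship.

## 7 Related Literature on Reserves and Social Choice

### 7.1 Reserve Systems

Our domain and our benchmark mechanism come from Evren (2023). Category-specific priorities are also studied by Pathak et al. (2024), Aziz and Brandl (2021), and Banerjee, Eichhorn, and Kempe (2023). Most recently, Doğan, Imamura, and Yenmez (2026) characterize a class of mechanisms for overlapping reserves and give a foundation for the reserve order when there are two categories. These papers start from given reserves and impose respect for priorities. In Theorem 5.1, both are conclusions.

Echenique and Yenmez (2015) and Doğan and Yildiz (2023) do derive reserves from substitutability and further axioms. They work with a single priority ordering and a partition of the applicants into types. In our open markets there are no types, and the reserves arise only from disagreement among the orderings.

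The closest question we know of is that of Matsushima (2021), who studies rationing under several conflicting criteria. He characterizes two families of rules, one based on procedures and one on aggregation, and shows that only dictatorships belong to both. Our theorems do not presuppose either family, and they also cover thresholds, lotteries, and approximate monotonicity.

Point systems such as that of White et al. (2009) add clinical scores that do not depend on who else participates. They use information that our rules do not have, and they can be path independent. Example 5.3 is a coarse system of this kind.

### 7.2 Social Choice

Plott (1973) studied path independence as a weakening of the rationality requirement of Arrow (1951). Blair, Bordes, Kelly, and Suzumura (1976) proved impossibility theorems under it. That approach reads a coalition's power from choices between two alternatives. When $q\ge2$, a capacity-filling rule serves both patients in any open market of size two, even if one dominates the other. Such choices carry no information here.

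The case $q=1$, $s=0$ of Theorem 6.4 is due to Pattanaik and Peleg (1986), following related work by Barberà and Sonnenschein (1978) and McLennan (1980). The general idea of constraining a rule by enlarging the set of alternatives comes from this literature. To our knowledge, the results for general $q$, the extension to thresholds, and the quantitative bounds are new.

## 8 Conclusion

IMMAM shows that reserves, respect for priorities, and path independence are compatible on the universal domain. We have shown that, for unanimous and capacity-filling rules on open markets, the last of these implies the other two. A planner who keeps those two axioms and wants to serve compromise patients must use information beyond ranks, such as scores or distant thresholds, or accept the losses in Theorem 6.2.

One gap remains. The coefficient of $s$ in Theorem 6.2 is $1+\lceil\log_2k\rceil$, while our examples give $1$. The gap is a factor of at most four with up to eight categories. We do not know whether the coefficient must grow with $k$.

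## A Omitted Proofs

We use two classical results.

**Lemma A.1** (Aizerman and Malishevski, 1981). *A rule is path independent if and only if the following hold whenever $Z$ is an extension of $Y$.*

- *Substitutability: a patient who is unserved in $Y$ is unserved in $Z$.*
- *Consistency: if $C(Z)\subseteq Y$, then $C(Z)=C(Y)$.*

**Lemma A.2** (Hall, 1935; Ore, 1955). *Let $d\ge0$ be an integer. If every set $A$ of left vertices of a finite bipartite graph has at least $|A|-d$ neighbors, then some matching covers all but at most $d$ left vertices.*

When we insert patients *immediately* above or below a patient, no old patient or threshold separates them from her.

### A.1 Proof of Proposition 3.5

Evren (2023, Theorems 6.1 and 6.4) proves that IMMAM is max-in-max, respects priorities, and defines a path-independent rule. The first property gives capacity filling, and the second gives unanimity.

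We verify Definition 3.4 with $N=q$. Order all patient-category pairs by precedence and then by priority. Among matchings that use only eligible pairs, IMMAM returns the unique one that lexicographically maximizes the size, then the number of beneficiary assignments, then the incidence vector in this order.

This matching respects priorities and has at most $q$ pairs. It therefore assigns to each category only patients from that category's top $q$.

Now let two markets differ by a move of thresholds that preserves the statuses of each category's top $q$ patients. The output in either market is feasible in the other, with the same objective value. Hence the two outputs coincide. ∎

### A.2 Proof of Theorem 4.2

*Part 1.* Call a patient *qualified* if her status is at least that of $p$ in every category. Suppose, for a contradiction, that each category $c$ ranks a qualified, unserved patient $b_c$ above $p$.

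For $j=1,\dots,k$ we construct an extension $P_j$ of $P$ with $C(P_j)=C(P)$. It will contain a qualified, unserved patient $u_j$ who is above $p$ in categories $1,\dots,j$. Then $u_k$ is unserved and dominates the served patient $p$, contrary to unanimity.

Take $P_1=P$ and $u_1=b_1$. Given $P_j$ and $u_j$ with $j<k$, form a market $W$ of new patients $w_0,\dots,w_q$, each having the status of $p$ in every category. Categories $1,\dots,j$ rank them in the order $w_0,\dots,w_q$, and the other categories rank them in reverse. At most $q$ are served, so some $w_i$ is unserved in $W$.

We insert $W$ into $P_j$. In a category, inserting *high* means immediately above $p$. Inserting *low* means with the status of $p$, but below all patients of $P_j$ who have that status.

- In categories $1,\dots,j$, insert $w_0,\dots,w_i$ high and the rest low.
- In category $j+1$, insert $w_q,\dots,w_i$ high and the rest low.
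- In the remaining categories, insert all of $W$ low.

Patients inserted at the same place keep their order from $W$. In each category the high patients form a top segment of $W$, so the resulting market $P_{j+1}$ extends both $P_j$ and $W$. By substitutability, $w_i$, $u_j$, and $b_{j+1}$ are unserved in it.

Let $h<i$. Then $w_h$ is high exactly in categories $1,\dots,j$. In these, $u_j$ is above $p$ and hence above $w_h$. In the others, $u_j$ is above $w_h$ because $u_j$ is qualified. So $u_j$ dominates $w_h$.

Let $h>i$. Then $w_h$ is high only in category $j+1$, and the same argument shows that $b_{j+1}$ dominates $w_h$.

By unanimity, no member of $W$ is served in $P_{j+1}$. Consistency gives $C(P_{j+1})=C(P_j)$, and we take $u_{j+1}=w_i$.

*Part 2.* In an open market everyone is qualified, so part 1 gives the claim.

Now let $C$ ignore distant thresholds, with parameter $N$. Suppose that each category $c$ ranks an unserved patient $b_c$ above $p$. For each $c$, add $N$ new patients immediately below $b_c$ in category $c$ and at the very bottom of all other categories. They are dominated by $b_c$, who remains unserved. By unanimity and consistency, the served set does not change.

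Next, in each category $c$, move all thresholds that are below $b_c$ to the very bottom, keeping their order. These thresholds were below the $N$ patients placed after $b_c$, so the top $N$ patients keep their statuses. Again the served set does not change.

In each category $c$, all patients below $b_c$ now have the same status, and $p$ is one of them. Hence every patient is qualified, and the patients $b_c$ contradict part 1.

Finally, $|T_c(P)|\le q$, so a member of $T_c(P)$ is in the top $q$ of $c$. ∎

### A.3 Proofs of Theorem 5.1 and Corollary 5.2

Fix $n>q$. If $C$ ignores distant thresholds, also take $n\ge N$. A **reference market** is an open market $Q$ made of disjoint groups $G_1,\dots,G_k$ of $n$ patients each, in which category $c$ ranks $G_c$ on top.

Choose infinitely many pairwise disjoint reference markets. The vector $(|C(Q)\cap G_c|)_{c\in\mathcal C}$ takes finitely many values, so it takes some value $r$ infinitely often. We keep only the markets with this value. By capacity filling, $r$ is a reserve profile.

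**Lemma A.3.** *Suppose that $P$ is open or that $C$ ignores distant thresholds. For every set $S$ of categories that are oversubscribed in $P$,*
$$\Big|\bigcup_{c\in S}T_c(P)\Big|\ge r(S).$$

*Proof.* For $c\in S$, let $b_c$ be the highest unserved patient in $c$. She is a beneficiary of $c$. Take one of our reference markets $Q$ that is disjoint from $P$. Form $Z$ by inserting $Q$ as a block, in its own order, immediately below $b_c$ for $c\in S$ and at the very top for $c\notin S$. The members of $Q$ are beneficiaries of all categories in $Z$, so $Z$ extends both $P$ and $Q$.

If $P$ is open, then so is $Z$. Otherwise the top $N$ patients of each category in $Z$ are beneficiaries, so $Z$ has the same served set as the open market with the same orderings of patients. In both cases $|C(Z)|=q$, and Theorem 4.2 gives $C(Z)=\bigcup_cT_c(Z)$.

For $c\in S$, patient $b_c$ remains unserved in $Z$, so $T_c(Z)\subseteq T_c(P)$.

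For $c\notin S$, the group $G_c$ is on top of $c$ and has more than $q$ members, so $T_c(Z)\subseteq G_c$. By substitutability, $T_c(Z)\subseteq C(Q)\cap G_c$, which has $r_c$ members. Therefore
$$q\le\Big|\bigcup_{c\in S}T_c(P)\Big|+r(\mathcal C\setminus S),$$
which is the claim. ∎

*Proof of Theorem 5.1.* Let $P$ be as in Lemma A.3. Make $r_c$ copies of each oversubscribed category $c$, and join them to the members of $T_c(P)$. By Lemma A.3 and Lemma A.2 with $d=0$, all copies can be matched to distinct patients. Assign each remaining served patient $p$ to a category $c$ with $p\in T_c(P)$, which exists by Theorem 4.2.

This assignment respects priorities. Each oversubscribed $c$ receives at least $r_c$ patients. They are above an unserved beneficiary of $c$, so they are beneficiaries of $c$.

If every category is oversubscribed, the copies already cover $q$ patients, so each $c$ receives exactly $r_c$. All $q$ vaccines then go to beneficiaries, and the matching is max-in-max. This proves part 2.

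In an open market with more than $q$ patients, every category is oversubscribed, so the same argument gives the matching in part 1. In a smaller open market everyone is served, and any matching for $r$ that covers everyone respects priorities.

For uniqueness, let $r'$ also satisfy part 1, and consider one of our reference markets $Q$. The corresponding matching has size $q$, so it assigns exactly $r'_c$ patients to $c$. They lie in $T_c(Q)\subseteq C(Q)\cap G_c$. Thus $r'_c\le r_c$ for all $c$. Both vectors sum to $q$, so $r'=r$. ∎

*Proof of Corollary 5.2.* The "if" direction is Proposition 3.5. The converse is immediate when $|P|\le q$. Otherwise Theorem 4.2 gives $C(P)=\bigcup_cT_c(P)$, so the numbers
$$r'_c=\Big|T_c(P)\setminus\bigcup_{d<c}T_d(P)\Big|$$
form a reserve profile. In this market every matching for $r'$ extends to a max-in-max matching. With the precedence list $1,\dots,k$, IMMAM therefore lets each category $c$ take its $r'_c$ highest remaining patients. By induction these are $T_c(P)\setminus\bigcup_{d<c}T_d(P)$, so IMMAM serves $C(P)$. ∎

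### A.4 Proof of Theorem 6.2

From here on, all markets and extensions are open. Call a top segment $D_c$ of category $c$ in $P$ a **wall** if, in every extension of $P$, each patient dominated by all members of $D_c$ has probability zero. By weak unanimity, every top segment with at least $q$ members is a wall.

**Lemma A.4.** *Let $x$ be weakly unanimous and $(\theta,s)$-monotone. Let $|P|\ge q$, let $D_c$ be a wall for each category $c$, and put $D=\bigcup_cD_c$. For every $\varepsilon>0$, there is an extension $Z$ of $P$ with*
$$x_Z(D)\ge q-\frac{L(s+\varepsilon)}{\theta}.$$

*Proof.* Place the categories at distinct leaves of a complete binary tree of depth $L\ge1$. For a node $v$, let $S_v$ be the possibly empty set of categories in its subtree. Denote the children of $v$ by $v'$ and $v''$. Fix an integer $n\ge q/\varepsilon$.

*Step 1: one market for each level.* For each $\ell=0,\dots,L-1$, we build a market $W_\ell$ of new patients, with different levels disjoint. It contains a group $G_{v,i}$ of $q$ patients for every node $v$ at depth $\ell$ and every $i\in\{1,\dots,n\}$.

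A category $c$ belongs to $S_v$ for exactly one node $v$ at depth $\ell$. It ranks the groups of $v$ on top. Their order is $G_{v,1},\dots,G_{v,n}$ if $c\in S_{v'}$, and the reverse if $c\in S_{v''}$. All remaining comparisons are fixed arbitrarily.

The $n$ sets $\bigcup_vG_{v,i}$ partition $W_\ell$. So for some index $i_\ell$, the set $A_\ell=\bigcup_vG_{v,i_\ell}$ satisfies
$$x_{W_\ell}(A_\ell)\le q/n\le\varepsilon.$$
Call the $q$ members of $G_{v,i_\ell}$ the *anchors* of $v$.

For $c\in S_v$, cut the ordering of $c$ on $W_\ell$ just below the anchors of $v$. This gives a *high* part $H_{\ell,c}$ and a *low* part $K_{\ell,c}$. The set of categories in which a member of $G_{v,i}$ is high is exactly
$$S_{v'}\ \text{ if } i<i_\ell,\qquad S_v\ \text{ if } i=i_\ell,\qquad S_{v''}\ \text{ if } i>i_\ell.$$

*Step 2: the extension.* In the market $Z$, category $c$ ranks the following blocks from top to bottom, keeping the order within each block:
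$$D_c,\quad H_{L-1,c},\dots,H_{0,c},\quad P\setminus D_c,\quad K_{L-1,c},\dots,K_{0,c}.$$
Then $Z$ extends $P$ and every $W_\ell$.

*Step 3: only anchors and members of $D$ can have positive probability.* The anchors of the root are high in every category, so they dominate each patient in $P\setminus D$. Such a patient has probability zero.

Let $w\in W_\ell\setminus A_\ell$. She is high exactly in $S_u$ for some node $u$ at depth $\ell+1$. There are two cases.

- Suppose $\ell+1<L$. The anchors of $u$ are also high exactly in $S_u$. Level $\ell+1$ precedes level $\ell$ among both the high blocks and the low blocks, so these $q$ anchors dominate $w$.
- Suppose $\ell+1=L$. Then $S_u\subseteq\{c\}$ for some category $c$. Patient $w$ is below $D_c$ in category $c$ and below all of $P$ in the other categories. So every member of the wall $D_c$ dominates her.

In both cases $x_Z(w)=0$.

*Step 4: counting.* Monotonicity, applied to $A_\ell\subseteq W_\ell\subseteq Z$, gives $\theta x_Z(A_\ell)\le\varepsilon+s$. By Step 3,
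$$x_Z(D)=q-\sum_{\ell=0}^{L-1}x_Z(A_\ell)\ge q-\frac{L(s+\varepsilon)}{\theta}.\qquad∎$$

*Proof of Theorem 6.2.* If $|P|\le q$, there are no compromise patients. Otherwise apply Lemma A.4 with $D_c$ equal to the top $q$ of $c$. The compromise patients are $P\setminus D$, and
$$x_P(D)\ge\theta x_Z(D)-s\ge\theta q-(L+1)s-L\varepsilon.$$
Let $\varepsilon\to0$ and subtract from $x_P(P)=q$. ∎

### A.5 Proof of Proposition 6.3

*Part 1.* We use the majority-dominant sets of Smith (1973). Call $B\subseteq P$ *dominant* if each member of $B$ is above each patient outside $B$ in more than half of the categories. The empty set is dominant. Any two dominant sets are nested, since otherwise two patients would each beat the other by a majority. Let $B(P)$ be the largest dominant set with at most $q$ members.

Put $t=\theta-s/q$, which lies in $[0,1]$.

- With probability $t$, serve the top $q$ patients of category 1.
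- With probability $1-t$, serve $B(P)$ and give the remaining vaccines to the highest remaining patients of category 1.

Both rules are capacity filling. Both are unanimous, because a patient who dominates a member of $B(P)$ belongs to $B(P)$, and category 1 agrees with dominance. In either rule, every served patient outside $B(P)$ is in the top $q$ of category 1.

Let $p\in Y\subseteq Z$ with $x_Z(p)>0$. If $p$ is in the top $q$ of category 1 in $Z$, the same holds in $Y$, so $x_Y(p)\ge t\ge t\,x_Z(p)$.

Otherwise $p\in B(Z)$ and $x_Z(p)=1-t$. The set $B(Z)\cap Y$ is dominant in $Y$ and has at most $q$ members, so it lies in $B(Y)$. Hence $x_Y(p)\ge1-t=x_Z(p)$.

Summing over $A\subseteq Y$ and using $x_Z(A)\le q$ gives
$$x_Y(A)\ge t\,x_Z(A)\ge\theta\,x_Z(A)-s.$$

Now take disjoint groups $A_1,\dots,A_k,B$ of $q$ patients each. Let category $c$ rank $A_c$ first, $B$ next, and the other groups last. The members of $B$ are compromise patients. Each beats each outsider in $k-1>k/2$ categories, so $B(P)=B$. They receive $(1-t)q=(1-\theta)q+s$ vaccines in expectation.

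*Part 2.* First serve the top $q-s$ patients of category 1. Then serve the $s$ remaining patients with the smallest sums of ranks in the whole market, breaking ties by category 1. Stop early if the patients run out.

Both steps agree with dominance, so the rule is unanimous. A patient served in the first step is served in every sub-market containing her. So at most $s$ patients can lose their vaccines, and the rule is $(1,s)$-monotone.

Take disjoint groups $A_1,\dots,A_k$ of size $q$, a group $B$ of size $s$, and a group $F$ of size $2qk$. Let category $c$ rank $A_c$, then $B$, then $F$, and then the rest. Each member of $B$ has rank sum at most $2qk$ and dominates all of $F$. Each member of $A_c$ has rank greater than $2qk$ in every category other than $c$. So the second step serves $B$, whose members are compromise patients. ∎

### A.6 Proof of Theorem 6.4

Take infinitely many pairwise disjoint reference markets, as defined in Appendix A.3, with groups of size $q+1$. Their vectors $(x_Q(G_c))_{c\in\mathcal C}$ are nonnegative and sum to $q$. Pass to a convergent subsequence, and let $\rho$ be the limit. If the rule is deterministic, then $\rho$ is integral.

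We claim that for every market $P$ with $|P|\ge q$, all walls $D_c$ in $P$, and every $S\subseteq\mathcal C$,
$$x_P\Big(\bigcup_{c\in S}D_c\Big)\ge\rho(S)-(L+2)s.\tag{A.1}$$

Write $D_S=\bigcup_{c\in S}D_c$, and fix $\varepsilon>0$. Choose a reference market $Q$, disjoint from $P$, in which $G=\bigcup_{c\notin S}G_c$ satisfies $x_Q(G)\le\rho(\mathcal C\setminus S)+\varepsilon$. Form a common extension $P'$ by ranking $P$ above $Q$ in the categories of $S$, and $Q$ above $P$ in the others.

For $c\in S$, the set $D_c$ is a top segment in $P'$. It is still a wall, because every extension of $P'$ extends $P$. For $c\notin S$, the group $G_c$ is a wall in $P'$. Lemma A.4 gives an extension $Z$ of $P'$ with
$$x_Z(D_S)+x_Z(G)\ge q-L(s+\varepsilon).$$
Monotonicity gives $x_Z(G)\le x_Q(G)+s$ and $x_Z(D_S)\le x_P(D_S)+s$. Substituting these and letting $\varepsilon\to0$ proves (A.1).

Part 1 follows by taking $D_c$ to be the top $q$ of $c$.

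For part 2, let $D_c$ be the top segment of $c$ that ends at its $(s+1)$-st unserved patient. If there is no such patient, let $D_c=P$, which is a wall because $|P|\ge q$.

The segment is a wall in the first case too. By monotonicity, any extension serves at most $s$ of the patients who are unserved in $P$. Some member of $D_c$ thus remains unserved, and by unanimity so does everyone she dominates.

Join $\rho_c$ copies of each category $c$ to the served members of $D_c$. By (A.1), Lemma A.2 applies with $d=(L+2)s$. It gives a matching for $\rho$ that covers at least $q-(L+2)s$ served patients. Each patient matched to $c$ is a served member of $D_c$, so at most $s$ unserved patients are above her in $c$. ∎
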